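# ORDERED PAIRS: SUFFICIENT SCATTERING THROUGH AVERAGING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Frequencies of executed actions leave open how much randomness comes from a demonstrator's choices and how much from their execution. Minimum-volume factorization separates the two when the policies are sufficiently scattered. The main theoretical result of DivLAM (Anonymous, n.d.) is that this condition holds, for every $k\ge4$, when the policies place weights $2/3$ and $1/3$ on all ordered pairs of $k$ commands. This note gives a simpler proof: bound one coordinate of a dual vector, multiply that bound over two disjoint pairs, and average. The resulting inequality yields both clauses of the condition. The proof uses no vertex enumeration or sign cases, and its constants do not depend on $k$. It extends to unequal weights and larger supports. The standard passage from scattering to channel recovery is also proved in full.

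## 1 INTRODUCTION

A *policy* is a probability distribution over commands, and an *execution channel* turns each command into a random movement. Several demonstrators acting through one channel reveal several mixtures of its rows. If their policies are *sufficiently scattered*, the smallest simplex containing those mixtures has the channel rows as its vertices (Fu et al., 2015; Lin et al., 2015; Schur, 2026).

The work in applying this principle lies in verifying scattering, which is NP-hard in general (Huang et al., 2014; Gillis & Luce, 2024). DivLAM verifies it for the *ordered-pair policies*
$$\pi_{ij}=\tfrac23u_i+\tfrac13u_j,\qquad i\ne j,$$
where $u_1,\dots,u_k$ are the coordinate vectors and $k\ge4$. This result, its Proposition A.2, is the theorem announced in its abstract. Its proof consists of two geometric arguments, one for each clause of the condition.

The contribution here is one averaging argument that replaces both (Section 3, with the complete proof in Appendix A.3). Section 4 compares it with the earlier proofs and extends it. DivLAM also restates the general recovery theorem, which it marks as inherited. I include the standard determinant proof of that theorem and claim no novelty for it. No result of DivLAM is assumed.

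## 2 BACKGROUND AND RELATED WORK

### 2.1 The factorization and the scattering condition

Throughout, $k\ge2$, $[k]=\{1,\dots,k\}$, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean norm. A channel is a row-stochastic $k\times k$ matrix $W$. The policies of $m$ demonstrators form a column-stochastic $k\times m$ matrix $\Pi$. Given true factors $(W_*,\Pi_*)$, the *population problem* is
$$\min_{W,\Pi}\ \det(WW^\top)\quad\text{subject to}\quad W^\top\Pi=W_*^\top\Pi_*, \tag{1}$$
where $W$ ranges over channels and $\Pi$ over policy matrices.

Write $\mathcal K=\{\Pi\theta:\theta\ge0\}$ for the policy cone and $\mathcal K^*=\{y:\Pi^\top y\ge0\}$ for its dual. Set
$$\mathcal C_k=\{x:\mathbf 1^\top x\ge\sqrt{k-1}\,\|x\|\},\qquad \mathcal C_k^*=\{y:\mathbf 1^\top y\ge\|y\|\}.$$
The latter cone has boundary $\partial\mathcal C_k^*=\{y:\mathbf 1^\top y=\|y\|\}$. The matrix $\Pi$ is *sufficiently scattered* if it satisfies the inclusion and boundary clauses
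$$\mathcal C_k\subseteq\mathcal K,\qquad \mathcal K^*\cap\partial\mathcal C_k^*=\{\alpha u_j:\alpha\ge0,\ j\in[k]\}. \tag{2}$$
A standard restatement, checked in Appendix A.1, is
$$\mathbf 1^\top y\ge\|y\|\ \text{ for all }y\in\mathcal K^*,\ \text{ with equality only if $y$ has at most one nonzero entry.} \tag{3}$$

### 2.2 Related work and the origin of the ingredients

Condition (2) is the one used by Huang et al. (2014) and Fu et al. (2018). Minimum-volume recovery under conditions of this kind is due to Fu et al. (2015) and Lin et al. (2015), and Schur (2026) applies it to demonstrator policies. Gillis & Luce (2024) use the dual form (3) to test scattering numerically. Barbarino et al. (2025) study recovery under noise.

The closest predecessor of DivLAM's construction is in Lin et al. (2015). They obtain minimum-volume recovery for $k\ge4$ from one mixture per ordered pair, provided each leading weight exceeds $1/2$. Their argument identifies a hull of such mixtures with a truncated simplex and fits a ball, clipped to the simplex, inside it. I describe this part of their paper from memory, and nothing below depends on it.

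Multiplying linear constraints to certify a polynomial inequality is a classical technique (Handelman, 1988; Sherali & Adams, 1990). The step added here is to average such products over disjoint pairs, with an absolute value that also settles the equality case. I know of no earlier proof of scattering by this route.

## 3 SCATTERING BY AVERAGING

### 3.1 Why multiply over disjoint pairs?

The quantity to control in (3) is
$$(\mathbf 1^\top y)^2-\|y\|^2=\sum_{i\ne p}y_iy_p .$$
It is symmetric and contains no squares. A product $(y_i+y_j)(y_p+y_q)$ over four distinct indices contains no squares either, so its average is a positive multiple of this quantity. The hypothesis $k\ge4$ says exactly that four distinct indices exist.

### 3.2 One inequality gives both clauses

The dual constraints from $\pi_{ij}$ and $\pi_{ji}$ imply $|y_i|\le2(y_i+y_j)$. Averaging this bound gives $\mathbf 1^\top y\ge0$. Averaging the product of two disjoint copies gives
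$$(\mathbf 1^\top y)^2-\|y\|^2\ \ge\ \frac1{16}\sum_{i\ne p}|y_iy_p|. \tag{4}$$
The right side is nonnegative, and it is positive as soon as two entries are nonzero. This is (3). Consequently, problem (1) recovers the ordered-pair policies and any invertible channel up to relabeling (Theorem A.2).

## 4 COMPARISON AND ANALYSIS

### 4.1 Averaging replaces both geometric arguments

DivLAM proves inclusion by finding the vertices of a truncated simplex and bounding each coordinate on the inscribed ball. The route of Lin et al. (2015) is of the same type. Standard duality could already remove this half of DivLAM's proof, so the more demanding comparison is with the other half alone.

That half treats nonnegative dual vectors separately and shows that any other dual vector has exactly one negative entry. It then decomposes the vector along an auxiliary ray $\frac23\mathbf 1-u_i$, computes the sum and norm of the ray's generator, compares them through a quadratic in $k$, and applies the triangle inequality.

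The averaging proof needs no cases, auxiliary rays, or norm computation. Its one external ingredient is Farkas' lemma, used to translate (3) into the wording of (2). Channel recovery for ordered pairs does not need that translation, because the determinant argument uses (3) directly.

### 4.2 The threshold counts two disjoint supports

The weights $2/3$ and $1/3$ affect only the constant in the coordinate bound. The same proof therefore allows the weights to vary from pair to pair. It also applies to policies supported on $s$ commands whenever two disjoint supports fit, that is, when $k\ge2s$. Proposition A.1 states this extension and shows that its threshold is sharp.

## 5 DISCUSSION

The results have the same scope as DivLAM's population theory: they concern exact frequencies and global minimizers. They give no guarantee for learned visual features, sampled counts, or local optimization. The simplification is in the verification of scattering, while the general recovery principle is unchanged.

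## 6 CONCLUSION

For every $k\ge4$, sufficient scattering of the ordered-pair policies follows from one coordinate bound and two averages. The argument also explains the threshold, since four commands are the fewest that contain two disjoint pairs.

## A DUALITY, RECOVERY, AND THE AVERAGING PROOF

Appendices A.1 and A.2 record standard material, and Appendix A.3 contains the new proof. Besides the Cauchy–Schwarz and arithmetic–geometric mean inequalities, two textbook facts are used.

- *Farkas' lemma:* a vector $x$ lies in a finitely generated cone $\mathcal K$ if and only if $x^\top y\ge0$ for every $y\in\mathcal K^*$.
- *Hadamard's inequality:* a real square matrix $A$ with rows $r_i^\top$ satisfies $|\det A|\le\prod_i\|r_i\|$.

### A.1 The dual form of scattering

**Lemma A.1** (Dual form, standard)**.** *For any nonnegative $\Pi$, conditions (2) and (3) are equivalent.*

*Proof.* The cone $\mathcal C_k$ is generated by the ball
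$$B=\{x:\|x-\mathbf 1\|\le1\}=\{x:\|x\|^2\le2\,\mathbf 1^\top x-(k-1)\}.$$
Indeed, $2t-(k-1)\le t^2/(k-1)$ gives $B\subseteq\mathcal C_k$, and a nonzero $x\in\mathcal C_k$ lies in $B$ once it is scaled to have sum $k-1$. Since $\min_{x\in B}x^\top y=\mathbf 1^\top y-\|y\|$, Farkas' lemma makes the inclusion clause equivalent to the inequality in (3).

The vectors $\alpha u_j$ with $\alpha\ge0$ always lie in $\mathcal K^*\cap\partial\mathcal C_k^*$, and those with $\alpha<0$ never do. The boundary clause is therefore the equality statement in (3). □

### A.2 From the dual form to channel recovery

The following argument is that of Fu et al. (2015; 2018), in the setting of Schur (2026) and DivLAM.

**Theorem A.1** (Minimum-volume recovery, standard)**.** *Let $W_*$ be an invertible channel and let the policy matrix $\Pi_*$ satisfy (3), or equivalently (2). The global minimizers of (1) are exactly the pairs $(PW_*,P\Pi_*)$ with $P$ a permutation matrix.*

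*Proof.* If $y^\top\Pi_*=0$, then (3) applies to both $y$ and $-y$, so $y=0$. Hence $\Pi_*$ and $W_*^\top\Pi_*$ have rank $k$, and every feasible $W$ is invertible.

For a feasible pair, write $\Pi=A\Pi_*$ with $A=W^{-\top}W_*^\top$, and let $r_i^\top$ be the rows of $A$. Each $r_i$ lies in the dual cone of $\Pi_*$ because $\Pi\ge0$. Also $(\mathbf 1^\top A-\mathbf 1^\top)\Pi_*=0$, so $\sum_i r_i=\mathbf 1$. Hadamard's inequality, the arithmetic–geometric mean inequality, and (3) give
$$\left|\frac{\det W_*}{\det W}\right|^{1/k}=|\det A|^{1/k}\le\frac1k\sum_i\|r_i\|\le\frac1k\sum_i\mathbf 1^\top r_i=1 .$$
Thus the true pair and its relabelings are minimizers. At any minimizer equality holds throughout, so each $r_i$ has at most one nonzero entry. These $k$ vectors sum to $\mathbf 1$, so they are $u_1,\dots,u_k$ in some order. Hence $A$ is a permutation matrix $P$, with $\Pi=P\Pi_*$ and $W=P^{-\top}W_*=PW_*$. □

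### A.3 Ordered pairs are sufficiently scattered

**Theorem A.2** (Main theorem)**.** *For every $k\ge4$, the matrix $\Pi_*$ with columns $\pi_{ij}=\frac23u_i+\frac13u_j$, $i\ne j$, is sufficiently scattered. Consequently, for every invertible channel $W_*$, problem (1) recovers $(W_*,\Pi_*)$ up to a common permutation of the commands.*

*Proof.* Let $y\in\mathcal K^*$, so that $t_{ij}=(2y_i+y_j)/3\ge0$ for all $i\ne j$. Then
$$|y_i|=|2t_{ij}-t_{ji}|\le2(t_{ij}+t_{ji})=2(y_i+y_j). \tag{5}$$
Draw four distinct indices $i,j,p,q$ uniformly at random. Each is uniform on $[k]$, and any two form a uniform ordered pair of distinct indices. Hence (5) gives
$$\mathbb E|y_i|\le2\,\mathbb E[y_i+y_j]=4\,\mathbb E[y_i],$$
$$\mathbb E|y_iy_p|\le4\,\mathbb E[(y_i+y_j)(y_p+y_q)]=16\,\mathbb E[y_iy_p].$$
The first line shows that $\mathbf 1^\top y\ge0$. The second says that
$$(\mathbf 1^\top y)^2-\|y\|^2=\sum_{i\ne p}y_iy_p\ \ge\ \frac1{16}\sum_{i\ne p}|y_iy_p|.$$
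So $\mathbf 1^\top y\ge\|y\|$, strictly if $y$ has two nonzero entries. This is (3). Lemma A.1 gives both clauses of (2), and Theorem A.1 gives recovery. □

As DivLAM observes, the range of $k$ cannot be enlarged. The dual vector $(-1,2,2)$ violates the equality statement in (3) at $k=3$, and $(-1,2)$ violates the inequality at $k=2$.

### A.4 Unequal weights and larger supports

This extension is not needed for the main theorem. For $S\subseteq[k]$, write $\mathbf 1_S=\sum_{j\in S}u_j$.

**Proposition A.1** (Supports of size $s$)**.** *Let $s\ge1$ and $k\ge2s$. Suppose that for each $s$-element set $S\subseteq[k]$, some collection of policy columns spans $\operatorname{span}\{u_j:j\in S\}$ and has a linear combination with strictly positive coefficients equal to $\mathbf 1_S$. Then $\Pi$ is sufficiently scattered. The implication fails whenever $s\le k<2s$.*

*Proof.* For $i\in S$, use that collection to write $\mathbf 1_S=\sum_e\lambda_e\pi_e$ with all $\lambda_e>0$, and $u_i=\sum_ea_e\pi_e$. Let $c>0$ bound the finitely many ratios $|a_e|/\lambda_e$ over all $S$, $i$, and $e$. For $y\in\mathcal K^*$,
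$$|y_i|\le\sum_e|a_e|\,\pi_e^\top y\le c\sum_{j\in S}y_j .$$
Draw $2s$ distinct indices uniformly, split them into two blocks of size $s$, and let $i,p$ be the first indices of the blocks. Averaging the bound for one block, and the product of the bounds for both, gives
$$\mathbb E|y_i|\le cs\,\mathbb E[y_i],\qquad \mathbb E|y_iy_p|\le c^2s^2\,\mathbb E[y_iy_p].$$
These imply (3) exactly as in Theorem A.2.

If $s\le k<2s$, choose $\eta\in(0,1)$ with $\eta+(1-\eta)/s<2/k$. Take the policies $\eta u_i+(1-\eta)\mathbf 1_S/s$ for all $s$-element sets $S$ and all $i\in S$. For each $S$, they sum to $\mathbf 1_S$ and span the required subspace. The vector
$$x=\Big(\frac2k,\ \frac{k-2}{k(k-1)},\ \dots,\ \frac{k-2}{k(k-1)}\Big)$$
has sum $1$ and squared norm $1/(k-1)$, so it lies in $\mathcal C_k$. If it lay in $\mathcal K$, it would be a convex combination of the policies. This is impossible because every policy entry is below $2/k$. □

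With $s=2$, the proposition covers all families $\alpha_{ij}u_i+(1-\alpha_{ij})u_j$, $i\ne j$, with $\frac12<\alpha_{ij}\le1$, since each edge midpoint lies strictly between the two policies on that edge. These are the families of Lin et al. (2015) discussed in Section 2.2.
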